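# Optimal Width at Every Depth: Exact Representations of Polynomials by Deep Networks with Rectified Power Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with rectified power units (RePU) represent polynomials without error. The PowerNets of Li, Tang and Yu do so with a number of nodes proportional to the dimension of the polynomial space. We determine how narrow an exact representation can be. For every degree, every input dimension and every feasible depth, including the smallest one, we find the least width up to a factor that depends only on the power of the activation. At this width and every larger one, our networks also have the optimal order of nodes and of nonzero weights. For univariate polynomials of degree $n$ and $\ell$ hidden layers, the least width has order $1+\sqrt{n/\ell}$. The weights depend affinely on the polynomial, so spectral error bounds for smooth functions carry over.

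## 1. Introduction

A neural network is usually specified by its depth and its width, and approximation results for ReLU networks are now often stated in terms of both [1]. When a smooth network is needed, a natural activation is the rectified power unit $\sigma_s(t)=\max\{0,t\}^s$, with an integer $s\ge2$. RePU networks reproduce polynomials exactly and therefore inherit the accuracy of spectral methods. We ask which pairs of depth and width suffice for this.

Let $P_z$ be the space of polynomials of total degree at most $z$ on $\mathbb R^d$. For a degree $n\ge2$, write
$$D_z=\dim P_z=\binom{z+d}{d},\qquad D=D_n,\qquad \lambda=\lceil\log_s n\rceil .$$
Comparing degrees shows that $\lambda$ hidden layers are necessary. Mhaskar [2] attained this depth using powers of affine functions. Li, Tang and Yu [3, Theorems 2 and 5] constructed networks with $O(D)$ nodes and $O(sD)$ nonzero weights. These have $\lambda+1$ hidden layers for $d=1$, and $d\lambda+1$ in general. Shen, Jiao, Lin and Huang [4, Theorem 3] obtained width $2D$ with $\lambda$ hidden layers, and width $O(sn^{d-1})$ with $2n-1$ hidden layers. He, Mao and Xu [5] obtained width $2(s^\lambda+1)^d$ with $\lambda$ hidden layers and explicit bounds on the weights.

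Arithmetic complexity suggests that much less is needed. Paterson and Stockmeyer [6] evaluate a univariate polynomial with $O(\sqrt n)$ nonscalar multiplications. Lovett [7] uses $\sqrt D\,(nd)^{O(1)}$ multiplications in $d$ variables, against a folklore lower bound of order $\sqrt D$. These bounds do not prescribe a width or a depth. For bias-free networks with activation $t^s$, the widths that fill the space of forms of top degree are studied in [8, 9].

In this paper we show that, for all $n\ge2$, $d\ge1$ and $\ell\ge\lambda$, the least width at which $\ell$ hidden layers represent all of $P_n$ has the order of
$$W_*=d+\sqrt{\frac{D}{\ell_*}}+\frac{D}{\ell_*D_m},\tag{1.1}$$
where
$$\ell_*=\ell+1-\lfloor\log_s\min\{n,d\}\rfloor,\qquad m=\min\{\lfloor n/2\rfloor,\ s^{\ell-1}\}.$$
The constants depend only on $s$. The number $\ell_*$ discounts the first layers, whose degree is too low to hold many independent parameters. The last term matters in high dimension, when the degree is odd or the depth is minimal. We also determine the least number of nodes under any admissible pair of bounds on width and depth.

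The main difficulty is to lose no factor depending on $n$ or $d$. We first cover the monomials fractionally by products of two small sets. The usual rounding of a fractional cover costs a logarithm [10]. We round with generic linear combinations instead, at a constant cost. This step extends the stationarity argument of Ådlandsvik [11], Nenashev [12], and Blomenhofer and Casarotti [13] to two families of parameters, with a fractional cover in place of the group action used in [12, 13].

Section 2 introduces notation and discusses the univariate case. Section 3 proves the general theorem and derives an error bound for smooth functions. Section 4 is a short summary. Three longer proofs are given in the appendix.

## 2. Representation of univariate polynomials

Unless stated otherwise, constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $s$.

**Definition 1.** A $\sigma_s$ network $\Phi$ with $\ell$ hidden layers computes
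$$\boldsymbol x_0=\boldsymbol x,\qquad \boldsymbol x_j=\sigma_s(A_j\boldsymbol x_{j-1}+b_j)\in\mathbb R^{N_j}\quad(1\le j\le\ell),\qquad R_{\sigma_s}(\Phi)(\boldsymbol x)=A_{\ell+1}\boldsymbol x_\ell+b_{\ell+1}.$$
Here $N_0=d$ and the output is scalar. The width is $W(\Phi)=\max_{1\le j\le\ell}N_j$, and the number of nodes is $N(\Phi)=\sum_{j=1}^\ell N_j$. The number of nonzero entries of all $A_j,b_j$ is $M(\Phi)$.

**Definition 2.** A *product network* consists of layers of gates, layer $0$ being the input. Each gate multiplies $s$ affine functions of the preceding layer. A function is *available at layer $j$* if it is an affine function of that layer. The output must be available at the last layer. The *coefficients* of the network are the nonzero coefficients of all these affine functions.

Factors may equal $1$, so one gate per layer carries a value forward.

### 2.1. Basic properties of RePU networks

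**Lemma 1.** A product network can be converted into a $\sigma_s$ network with as many hidden layers as it has layers of gates. The width and the number of gates are multiplied by $2^s$, and the number of coefficients by at most $4^s$. The new weights depend linearly on the coefficients.

*Proof.* Polarization (see [3, Appendix]) and the identity $t^s=\sigma_s(t)+(-1)^s\sigma_s(-t)$ give
$$y_1\cdots y_s=\frac1{2^{s-1}s!}\sum_{\epsilon\in\{\pm1\}^s}\epsilon_1\cdots\epsilon_s\,\sigma_s(\epsilon_1y_1+\dots+\epsilon_sy_s).$$
Replace each gate by these $2^s$ nodes. ∎

**Lemma 2.** A monomial of degree at most $s^j$ involving $u$ variables can be made available at layer $j$ with at most $2(u+1)$ gates per layer, each having $s$ coefficients.

*Proof.* List its variables in order and with multiplicity, pad the list with ones to length $s^j$, and multiply along an $s$-ary tree. At each height there are at most $u+1$ distinct blocks made of a single symbol, and at most $u$ blocks in which the symbol changes. ∎

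### 2.2. Realizations of polynomials with a given width

The following is a layered form of the Paterson–Stockmeyer scheme [6].

**Lemma 3.** Let $w\ge2$ be an integer. After $2w$ preliminary layers, a product network of width $O(w)$ can evaluate any sequence of polynomials in one variable $x$, spending $\lceil(z+1)/w^2\rceil$ layers on a polynomial of degree at most $z$.

*Proof.* Compute and carry $x,x^2,\dots,x^w,x^{2w},\dots,x^{w^2}$. One layer with $w+1$ further gates performs the Horner step
$$y\leftarrow y\,x^{w^2}+\sum_{j=0}^{w-1}x^{jw}\sum_{i=0}^{w-1}c_{ij}x^i,$$
which uses $w^2$ coefficients of the polynomial. ∎

This suffices for very narrow networks. The same balance between width and depth persists down to the minimal depth.

**Theorem 1.** Let $n\ge2$ and $\ell\ge\lceil\log_sn\rceil$. The least width at which $\sigma_s$ networks with at most $\ell$ hidden layers represent every univariate polynomial of degree at most $n$ is $\Theta(1+\sqrt{n/\ell})$. This order is attained with $O(n)$ nonzero weights.

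*Proof.* This is the case $d=1$ of Theorem 2 below, since then $\ell_*=\ell+1$ and $D/D_m\le s+1$. ∎

In particular, width $O(\sqrt{n/\log n})$ suffices with one hidden layer fewer than in [3, Theorem 2].

## 3. Representation of multivariate polynomials and smooth functions

We use the elementary relations
$$D_{a+b}\le D_aD_b,\qquad \frac{D_{a+1}}{D_a}=1+\frac d{a+1},\qquad (z/d)^d\le D_z\le(6z/d)^d\quad(z\ge d),$$
and $D\ge\max\{2^{\min\{n,d\}},\,n+1,\,(d+1)^2/2\}$. We also need
$$D_q\le D^{1/14}\qquad\text{for }1\le q\le\min\{n,d\}/5000,\tag{3.1}$$
which follows from $D_q\le(2ed/q)^q$ and $D\ge D_{28q}\ge(d/(28q))^{28q}$.

### 3.1. The main theorem and the lower bounds

**Theorem 2.** There are an absolute constant $c>0$ and, for each $s\ge2$, a constant $C_s$ with the following properties. Let $n\ge2$, $d\ge1$ and $\ell\ge\lambda$, and let $W_*$ and $m$ be as in (1.1).

(i) For every $W\ge C_sW_*$, every $p\in P_n$ is represented exactly on $\mathbb R^d$ by a $\sigma_s$ network $\Phi$ with at most $\ell$ hidden layers and
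$$W(\Phi)\le W,\qquad N(\Phi)\le\frac{C_sD}{\min\{W,\sqrt D,D_m\}},\qquad M(\Phi)\le C_sD.$$
The architecture does not depend on $p$, and the weights are affine functions of $p$.

(ii) For Lebesgue-almost every $p\in P_n$, every $\sigma_s$ network $\Phi$ with at most $\ell$ hidden layers that agrees with $p$ on a nonempty open set satisfies
$$W(\Phi)\ge cW_*,\qquad N(\Phi)\ge\frac{D}{8\min\{W(\Phi),\sqrt D,D_m\}},\qquad M(\Phi)\ge D.$$

*Proof of (ii).* Write $W=W(\Phi)$ and $k=\lfloor n/2\rfloor$. Almost every $p$ is not affine and has linearly independent first partial derivatives. Such a $p$ is not constant along any direction, so there is a hidden layer and $W\ge N_1\ge d$.

Go through the nodes in order. If the argument of a node is positive somewhere on the current open set, shrink the set to where it is positive. Otherwise set the incoming weights and the bias of the node to zero. We obtain a network with activation $t^s$ that equals $p$ on an open set, and hence identically.

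We now count dimensions, as in [8]. For fixed widths, consider the polynomial map that sends the weights to the terms of degree at most $n$ of the output. If its differential has rank less than $D$ everywhere, its image is a null set by Sard's theorem. There are countably many architectures, so we may assume that the rank is $D$ somewhere. The same argument for each pattern of nonzero weights gives $M(\Phi)\ge D$.

Let $\Psi_j$ be the span of the derivatives of the output with respect to the biases of layer $j$. Let $V_j\subset P_{s^{j-1}}$ be the span of $1$ and the values of layer $j-1$. By the chain rule, the derivatives with respect to $A_j,b_j$ lie in the span $\Psi_jV_j$ of pairwise products. Its dimension is at most $N_j\min\{N_{j-1}+1,D_{s^{j-1}}\}$.

In each of $\Psi_j$ and $V_j$, the elements with no term of degree at most $k$ form a subspace of codimension at most $D_k$. A product of two such elements has no term of degree at most $n$. After truncation, $\Psi_jV_j$ therefore has dimension at most $D_k(N_j+N_{j-1}+1)$. The output layer adds at most one more than the last hidden width. With $m_j=\min\{k,s^{j-1}\}$, these bounds give
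$$D\le2\sum_j(N_j+N_{j-1}+1)\min\{W,D_{m_j}\},\tag{3.2}$$
where the sum runs over the hidden layers. Since $N_0\le N_1$, we get $D\le8N(\Phi)\min\{W,D_m\}$. Together with $W\le N(\Phi)$, this proves the bound on nodes.

Call $j$ *early* if $s^{j-1}\le\min\{n,d\}/5000$. Along the early indices, $D_{m_j}$ at least doubles at each step, and it is at most $\min\{D_m,\sqrt D\}$ by (3.1). There are at most $\ell_*+13\le14\ell_*$ other indices. So (3.2) gives
$$D\le84\,\ell_*W\min\{W,D_m\}+12\,W\min\{D_m,\sqrt D\}.$$
Thus $D\le96\ell_*WD_m$ and $D\le84\ell_*W^2+12W\sqrt D$. Together with $W\ge d$, these imply $W\ge cW_*$. ∎

### 3.2. Spanning polynomial spaces by generic products

Identify $P_z$ with the forms of degree $z$ in $x_0,\dots,x_d$ by setting $x_0=1$. Let $\mathcal M_z$ be the set of their exponent vectors, ordered entrywise. Given an integer $T\ge1$, the *class* of $\alpha$, or of $x^\alpha$, is $\alpha_1\bmod T$. The vectors of class $r$ form $\mathcal M_z^r$. Put $\nu=n/d$.

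In this subsection we allow complex coefficients. Each spanning statement about forms below says that some minor, a real polynomial in the parameters, is not identically zero. Finitely many such statements therefore hold simultaneously for almost every real choice of the parameters.

The next three lemmas are proved in the appendix. The first turns fractional covers into spanning sets.

**Lemma 4.** Let $H$ be a complex vector space of dimension $\Delta\ge1$.

(a) Let $u_1(\eta),\dots,u_v(\eta)\in H$ depend polynomially on a parameter vector $\eta$, and let $\tau>0$. Suppose that for every subspace $K\subset H$ there is an $\eta$ for which these vectors have rank at least $(\operatorname{codim}K)/\tau$ in $H/K$. Then there are at most $\tau+v+1$ points $\eta_j$ such that the $u_i(\eta_j)$ span $H$.

(b) Let $u(\xi,\eta)\in H$ depend polynomially on two parameter vectors, and let $0<\delta\le1$. Suppose that for every subspace $K\subset H$ there are $\xi_1,\dots,\xi_t,\eta_1,\dots,\eta_t$ for which the $u(\xi_i,\eta_j)$ have rank at least $\delta\operatorname{codim}K$ in $H/K$. Then there are at most $2t/\delta+8\sqrt\Delta$ points of each kind such that the $u(\xi_i,\eta_j)$ span $H$.

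The second lemma supplies the covers.

**Lemma 5.** (a) For $a\ge0$ and $b\ge1$ there is a function $\omega:\mathcal M_b\to(0,1]$ with
$$\sum_{\gamma\le\alpha}\omega(\gamma)\ge1\quad\text{for all }\alpha\in\mathcal M_{a+b},\qquad\sum_\gamma\omega(\gamma)\le\frac{a+b}b\,\frac{D_{a+b}}{D_a}.$$

(b) If $1\le a\le n/2$ and $D_a\ge\sqrt D$, there are $A\subset\mathcal M_a$ and $B\subset\mathcal M_{n-a}$ with $|A|+|B|\le60\sqrt D$ and $|A+B|\ge D/20$.

(c) Let $\nu$ exceed a sufficiently large absolute constant. Let $T\le\nu^{1/100}$, $n\nu^{-1/8}\le a\le n/2$ and $a\equiv n\pmod T$. Then $|\mathcal M_n^r|\le2D/T$ for each class $r$. Moreover, there are random sets $A\subset\mathcal M_a^r$ and $B\subset\mathcal M_{n-a}^0$ with
$$\mathbb E(|A|+|B|)=O(\sqrt{D/T}),\qquad\mathbb P(\alpha\in A+B)\ge\tfrac18\quad\text{for every }\alpha\in\mathcal M_n^r.$$

The third lemma provides a small stock of monomials from which all others can be assembled.

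**Lemma 6.** Let $\nu$ exceed a sufficiently large absolute constant, and let $T\le\nu^{1/100}$. There is a set of monomials, called *simple*, with these properties.

(a) At most $D^{1/14}$ simple monomials have any given degree $z\le n$.

(b) Let $z_1,\dots,z_J$ be nonnegative integers, with $J\ge29$. Suppose that $z_1,\dots,z_{29}\ge2Jn\nu^{-1/30}$ and that $T$ divides $z_2,\dots,z_J$. Then every monomial of degree $\sum z_i$ is a product of simple monomials of degrees $z_1,\dots,z_J$, all but the first of class $0$.

**Corollary 1.** Let $1\le a\le n/2$. If a polynomially parametrized family of forms of degree $n-a$ contains every monomial of that degree, then $P_n=\sum_ig_iP_a$ for at most $2D/D_a+D_a+1$ members $g_i$ of the family.

*Proof.* Given $K\subset P_n$, choose $Z\subset\mathcal M_n$ whose monomials form a basis of $P_n/K$. Lemma 5(a) gives $\sum_\gamma\omega(\gamma)|Z\cap(\gamma+\mathcal M_a)|\ge|Z|$. Hence some $x^\gamma P_a$ has rank at least $|Z|D_a/(2D)$ modulo $K$. Apply Lemma 4(a). ∎

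We next define the families that the networks will compute. Fix a sufficiently large $\nu_0=\nu_0(s)\ge s^{100}$.

- If $\nu\ge\nu_0$, let $\kappa=8$, and let $T$ be a power of $s$ with $1\le T\le\frac1{100}\log_s\nu$. Use the simple monomials of Lemma 6.
- If $\nu<\nu_0$, let $T=1$ and call every monomial simple. Let $\kappa\ge8$ be the least integer with $s^{\kappa-1}\ge5000\nu_0$.

For a *level* $j$ with $\max\{0,\lambda-1-T\}\le j\le\lambda$, put $q_j=s^{\max\{j-\kappa,0\}}$. We use three kinds of forms.

- A *leaf* is an arbitrary linear combination of the simple monomials of a prescribed degree and class.
- A *factor* of level $j$ and degree $z\le s^j$ is a product of $\lfloor z/q_j\rfloor$ leaves of degree $q_j$ and, if needed, one leaf of degree $z\bmod q_j$.
- A *multiplier* of level $j$ and degree $z\le(s-1)s^j$ is a product of at most $s-1$ factors of level $j$. All but possibly the last have degree $s^j$, and all leaves have class $0$.

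The parameters of these families are the coefficients of the leaves.

**Proposition 1.** (a) Let $T=1$ and $\ell_0\in\{\lambda,\lambda+1\}$. Put $m=\min\{\lfloor n/2\rfloor,s^{\ell_0-1}\}$ and $v_0=\min\{\sqrt D,D_m\}$. There are $O(v_0)$ factors of degree $m$ and $O(D/v_0)$ multipliers of degree $n-m$, all of level $\ell_0-1$, whose pairwise products span $P_n$.

(b) Let $\nu\ge\nu_0$, and choose $0\le\rho<T$ with $T\mid n+\rho$. Put $j_0=\lambda-1-T$, $n_j=s^j-\rho$ for $j_0\le j<\lambda$, and $n_\lambda=n$. For some $R=\Theta(\sqrt{D/T})$ there are factors $f_{i,j}$ of degree $n_j$ and multipliers $g_{i,j}$ of degree $n_{j+1}-n_j$, both of level $j$, such that $P_n$ is spanned by
$$f_{i',j}\prod_{l=j}^{\lambda-1}g_{i,l},\qquad 1\le i,i'\le R,\quad j_0\le j\le\lambda-2.\tag{3.3}$$

*Proof.* We first record a consequence of Lemma 5(c).

$(*)$ *Under its hypotheses, take two polynomially parametrized families that lie in the spans of $\mathcal M_a^r$ and $\mathcal M_{n-a}^0$, respectively, and contain all the monomials there. Then the products of $O(\sqrt{D/T})$ members of each span the forms of degree $n$ and class $r$.*

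To see this, let $Z\ne\emptyset$ index a monomial basis modulo a subspace $K$. Let $t_0=O(\sqrt{D/T})$ bound $\mathbb E(|A|+|B|)$. The random variable
$$\frac{|Z\cap(A+B)|}{|Z|}-\frac{|A|+|B|}{16t_0}$$
has mean at least $1/16$. An outcome with value at least $1/16$ verifies the hypothesis of Lemma 4(b), with $\delta=1/16$ and $t=\lceil16t_0\rceil$. This proves $(*)$.

When $\nu\ge\nu_0$, every $q_j$ is a multiple of $T$ and is at least $ns^{-9}\nu^{-1/100}$. Each product used below has $J=O(T)=O(\log\nu)$ leaves. So $q_j-T\ge2Jn\nu^{-1/30}$ for large $\nu_0$, as Lemma 6(b) requires.

(a) We have $m\ge n/(s+1)$ and $n-m\le(s-1)s^{\ell_0-1}$. Both families contain all monomials of their degree. This is clear for $\nu<\nu_0$. For $\nu\ge\nu_0$ it follows from Lemma 6(b), because each has at least $\lfloor s^7/(s+1)\rfloor\ge29$ leaves of full degree.

If $D_m\le\sqrt D$, use Corollary 1, taking all monomials of degree $m$ as the factors. If $D_m>\sqrt D$ and $\nu\ge\nu_0$, use $(*)$.

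In the remaining case the leaves are arbitrary forms, so both families are invariant under unitary changes of $x_0,\dots,x_d$. Give $P_n$ an invariant inner product. Take $A,B$ from Lemma 5(b), and let $\Pi$ be the orthogonal projection onto the span of the monomials in $A+B$. The unitary group acts irreducibly on $P_n$. By Schur's lemma, the average of $U\Pi U^*$ is $|A+B|/D$ times the identity. Thus, if $\Pi'$ projects onto $K^\perp$, some $U$ satisfies
$$\operatorname{rank}(\Pi'U\Pi U^*)\ge\operatorname{tr}(\Pi'U\Pi U^*)\ge(\operatorname{codim}K)/20.$$
Lemma 4(b) applies with $\delta=1/20$ and $t=\lceil60\sqrt D\rceil$.

(b) Since $n+\rho\le s^\lambda$, each $n_{j+1}-n_j$ is a multiple of $T$ not exceeding $(s-1)s^j$. In $f_{i,j}$, give class $j\bmod T$ to one leaf of degree $q_j-\rho$, and class $0$ to the others.

Fix $j$ with $j_0\le j\le\lambda-2$. By Lemma 6(b), the factors of this type contain all monomials in $\mathcal M_{n_j}^{j\bmod T}$. Likewise, the products of multipliers of levels $j,\dots,\lambda-1$ contain all monomials in $\mathcal M^0_{n-n_j}$. Also $n\nu^{-1/8}\le n_j\le n/2$ and $n_j\equiv n\pmod T$. By $(*)$, the products (3.3) with this $j$ span the forms of class $j\bmod T$, for almost every choice of all parameters. The $T$ values of $j$ exhaust the classes. ∎

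### 3.3. Optimal realizations of multivariate polynomials

In both parts of Proposition 1, the leaves of one level have at most three different degrees. They involve $O(D^{1/14}+d)$ simple monomials, by Lemma 6(a) or by (3.1). The term $d$ covers the case $q_j=1$.

By Lemma 2, each such monomial can be made available at layer $\max\{j-\kappa,0\}$ with $O(\log^2D)$ gates. The variables themselves cost nothing. There are $O(\log D)$ levels, so all this costs $O(D^{1/12})$ gates and coefficients. After that, a factor of level $j$ becomes available at layer $j$ through a tree of $O(1)$ gates and height at most $\kappa$.

We give two constructions. The first spreads the coefficients of $p$ over the layers beyond the minimal depth.

**Proposition 2.** Let $\ell_0,m$ be as in Proposition 1(a), let $w>d$ be an integer, and put $v=\min\{w,\sqrt D,D_m\}$. Every $p\in P_n$ is computed by a product network with width $O(w)$, $O(D/v)$ gates, $O(D)$ coefficients, and at most $\ell_0+\lfloor C_0D/(vw)\rfloor$ layers, where $C_0$ depends only on $s$.

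*Proof.* 1) Suppose that $w^{12}\ge D$. By Proposition 1(a),
$$p=\sum_ig_i\sum_{i'}c_{ii'}f_{i'}.$$
Split the factors $f_{i'}$ into $\lceil v_0/w\rceil$ groups of size $O(v)$. Split the multipliers $g_i$ into $\lceil D/(v_0w)\rceil$ groups of size $O(w)$. Call a pair of groups a *batch*, and let $S$ be the number of batches. If $w\ge v_0$, then $S-1\le D/(vw)$. Otherwise $S\le4D/w^2$. In both cases $S-1\le4D/(vw)$ and $Sv^2\le4D$.

The leaves have degree at most $m$, so they involve at most $3D_m$ simple monomials. By the preceding count, their number is therefore $O(v)$. Carry them forward through the network.

Each batch computes its own factors, including those in its multipliers, and then the products $g_i\sum_{i'}c_{ii'}f_{i'}$ over its two groups. Each product takes one gate, since $g_i$ has at most $s-1$ factors. The first batch ends at layer $\ell_0$. Start each further batch one layer after the previous one, and keep a running sum. The depth is $\ell_0+S-1$. At most $\kappa+1$ batches are active in a layer, so the width is $O(w)$.

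The number of gates is
$$O\big(D^{1/12}+Sv+\lceil v_0/w\rceil D/v_0\big)=O(D/v).$$
The running sum and the output together read each product once. Every other gate has $O(v)$ coefficients. Hence there are $O(D)$ coefficients.

In the remaining two cases $w^{12}<D$. It suffices to achieve width $O(w)$ and depth $O(D/w^2)$, since the other bounds then follow.

2) Suppose that $n\ge dw^2$. Apply Horner's rule recursively in $x_d,\dots,x_2$, carrying the input and one partial result per variable. The innermost polynomials, in $x_1$, have $D$ coefficients in total. Their number is
$$\binom{n+d-1}{d-1}=\frac{dD}{n+d}\le\frac D{w^2}.$$
By Lemma 3 they take at most $2w+2D/w^2=O(D/w^2)$ layers. The other Horner steps take one layer each, and there are at most $\sum_{i=1}^{d-1}\binom{n+i}i\le2D/w^2$ of them.

3) Suppose that $n<dw^2$, so that $n<w^3$. Let $a$ be the least integer with $D_a\ge w^5$. Then $a\ge2$ and $D_a<w^6<\sqrt D$, which forces $a<n/2$. By Corollary 1, $p=\sum_ig_ip_i$ with $O(D/D_a)$ terms. Here $p_i\in P_a$, and $g_i$ is a fixed product of $n-a$ affine functions.

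Apply case 1) to each $p_i$, with degree $a$ and $\ell_0=\lceil\log_sa\rceil+1$. Since $D_{\lfloor a/2\rfloor}\ge D_a^{1/3}\ge w$, this takes $O(a+D_a/w^2)$ layers. Multiplication by $g_i$ takes at most $n$ more layers, and $a<n<D_a/w^2$. Treat the terms one after another, carrying the input and a running sum. The total depth is $O(D/w^2)$. ∎

The second construction stores the coefficients of $p$ in the layers where the degree is still growing.

**Proposition 3.** Let $\nu\ge\nu_0$, and let $T$ be a power of $s$ with $1\le T\le\frac1{100}\log_s\nu$. Every $p\in P_n$ is computed by a product network with $\lambda$ layers, width $O(\sqrt{D/T})$, $O(\sqrt{DT})$ gates and $O(D)$ coefficients.

*Proof.* Expand $p$ in the products (3.3), with coefficients $c_{ii'j}$. For $i\le R$, put $y_{i,j_0}=0$ and
$$y_{i,j+1}=g_{i,j}\Big(y_{i,j}+\sum_{i'}c_{ii'j}f_{i',j}\Big),\qquad j_0\le j\le\lambda-1,$$
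where the sum is omitted for $j=\lambda-1$. Then $p=\sum_iy_{i,\lambda}$, and $y_{i,j+1}$ is a single gate of layer $j+1$.

Apart from the simple monomials, each of the $T+1$ levels uses $O(R)$ gates, lying in at most $\kappa+1$ consecutive layers. Since $d$ and $T$ are $O(\log D)$ here, we have $D^{1/12}+d=O(R)$. So the width is $O(R)$, and there are $O(RT)$ gates with $O(R)$ coefficients each. ∎

*Proof of Theorem 2(i).* Put $w=\lfloor W/C_1\rfloor$, where $C_1$ absorbs the width constants in Lemma 1 and Propositions 2 and 3. By taking $C_s$ large, we may assume that $w\ge GW_*$ for any prescribed constant $G\ge2$. In particular $w>d$. Put $\ell_0=\min\{\ell,\lambda+1\}$, which gives the same $m$ as $\ell$ does. Note that
$$\ell_*\le\ell-\lambda+3+\log_s\max\{1,\nu\}.$$

Suppose first that $\nu<\nu_0$ or $\log_s\nu\le\ell-\lambda+1$. Then $\ell_*=O(\ell-\ell_0+1)$, and
$$\frac D{vw}\le\frac D{w^2}+\frac{\sqrt D}w+\frac D{D_mw}\le\frac{3\ell_*}G.$$
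For large $G$ this gives $C_0D/(vw)<\ell-\ell_0+1$. So the network of Proposition 2 has at most $\ell$ layers.

Otherwise $\nu\ge\nu_0$ and $\ell_*\le4\log_s\nu$. Let $T\ge1$ be the least power of $s$ with $T\ge D/w^2$. Either $T=1$ or $T\le sD/w^2\le s\ell_*/G^2$, so Proposition 3 applies for large $G$. It gives $\lambda\le\ell$ layers, width $O(w)$, and $O(\sqrt D+D/w)=O(D/v)$ gates.

In every construction, only the coefficients of $p$ in a fixed spanning set vary, and these can be chosen linearly in $p$. Lemma 1 completes the proof. ∎

**Remark 1.** For even $n$ and $\ell\ge2\lambda$, we have $D_m\ge\sqrt D$ and $\ell_*=\Theta(\ell)$. The least width is then $\Theta(d+\sqrt{D/\ell})$. So, up to constants, a fully connected network of such a depth represents $P_n$ as soon as it is as wide as its input and has $D$ parameters.

**Remark 2.** This rule fails for odd degree and at minimal depth. For cubic polynomials and $\ell\ge2$, the least width is $\Theta(d+d^2/\ell)$, although $D=\Theta(d^3)$. For fixed $n=s^\lambda$ and $d\to\infty$, it has order $d^{\,n-n/s}$ with $\lambda$ hidden layers, and order $d^{\lceil n/2\rceil}$ with one more layer.

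### 3.4. Error bounds for smooth functions

Let $I=[-1,1]$. Let $B^r(I^d)$ be the Jacobi-weighted Sobolev space of [3, 14] for the Legendre weight, with seminorm
$$|u|_r^2=\sum_{|\boldsymbol k|=r}\int_{I^d}|\partial^{\boldsymbol k}u|^2\prod_i(1-x_i^2)^{k_i}\,d\boldsymbol x.$$

**Theorem 3.** Let $r\ge1$, $n\ge\max\{2,r\}$ and $\ell\ge\lambda$. For every $u\in B^r(I^d)$ there is a network $\Phi$ with the bounds of Theorem 2(i), whose weights depend affinely on $u$, such that
$$\|R_{\sigma_s}(\Phi)-u\|_{L^2(I^d)}\le\binom{r+d-1}r^{1/2}\binom{n+1}r^{-1}|u|_r .$$

*Proof.* Let $\hat u_\alpha$, $\alpha\in\mathbb N_0^d$, be the orthonormal Legendre coefficients of $u$. Orthogonality of the derivatives of Legendre polynomials [14] gives
$$|u|_r^2=\sum_\alpha|\hat u_\alpha|^2\sum_{|\boldsymbol k|=r,\ \boldsymbol k\le\alpha}\ \prod_i\frac{(\alpha_i+k_i)!}{(\alpha_i-k_i)!}.$$
Each product is at least $\prod_i\binom{\alpha_i}{k_i}^2$. By the Cauchy–Schwarz inequality and Vandermonde's identity, the inner sum is at least $\binom{|\alpha|}r^2/\binom{r+d-1}r$. Apply Theorem 2(i) to the orthogonal projection of $u$ onto $P_n$. ∎

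For fixed $d$ and $r$, and $|u|_r\le1$, error $\varepsilon$ is reached with $n=O(\varepsilon^{-1/r})$. At any depth $\ell\ge\lambda$ this requires only width $O(1+\varepsilon^{-d/(2r)}\ell^{-1/2})$, with constants now also depending on $d$ and $r$. We do not claim that this is optimal when the weights may depend discontinuously on $u$.

## 4. Summary

We have determined the least width of an exact RePU representation of $P_n$ at every feasible depth, uniformly in the degree and the dimension. The same networks have the optimal order of nodes for their width and depth, and the optimal order of nonzero weights.

The constants are large and depend on $s$. We have not determined their best dependence on $s$. The fixed weights are generic rather than given by a formula, and we prove no bound on their size or on numerical conditioning.

## Appendix

This appendix proves Lemmas 4, 5 and 6.

*Proof of Lemma 4.* We begin with (b). Let $\xi_1,\xi_2,\dots,\eta_1,\eta_2,\dots$ be tuples of independent indeterminates, generating a field $\mathbb F$ over $\mathbb C$. For finite index sets $I,J$, put
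$$E(I,J)=\operatorname{span}_{\mathbb F}\{u(\xi_i,\eta_j):i\in I,\ j\in J\}\subset H\otimes\mathbb F.$$
Permuting the $\xi_i$ or the $\eta_j$ gives automorphisms of $\mathbb F$. Hence $\dim E(I,J)=h(|I|,|J|)$ for a function $h$ with values in $\{0,\dots,\Delta\}$. By submodularity of dimension, $h$ is concave in each variable.

1) *The function $h$ is affine on a $3\times3$ square.* Let both coordinates of $z_0$ equal $\lceil2t/\delta+4\sqrt\Delta\rceil$. Let $z=(a,b)$ minimize $h(z)+|z-z_0|^2/5$ over $\mathbb N_0^2$. Then $|z-z_0|\le\sqrt{5\Delta}$, so
$$2t/\delta+\sqrt\Delta<a,b\le2t/\delta+8\sqrt\Delta .$$
With $y=\frac25(z_0-z)$, minimality gives
$$h(z+\epsilon)-h(z)\ge y\cdot\epsilon-|\epsilon|^2/5,\qquad\epsilon\in\{-1,0,1\}^2.$$
The two second differences of $h$ at $z$ along the axes are thus integers in $[-2/5,0]$, and so they vanish. The two slopes $\mu_1,\mu_2$ at $z$ are nonnegative integers with $|\mu_i-y_i|\le1/5$.

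Consider $h(z+\epsilon)-h(z)-\mu\cdot\epsilon$. It is an integer not less than $-4/5$, hence nonnegative. It vanishes on the axes and is concave in each variable, so it also vanishes at the four corners.

2) *A constant subspace.* Define
$$K(I,J)=\bigcap_{i\in I}E(I\setminus\{i\},J)\ \cap\ \bigcap_{j\in J}E(I,J\setminus\{j\}).$$
Let $|I|=a$, $|J|=b$ and $I'=I\cup\{i'\}$ with $i'\notin I$. The space $E(I',J)$ has more than $\Delta$ generators, so one of them lies in the span of the others. By symmetry, each of them does.

Consequently, for $i\in I$ and $j\in J$, the sum of $E(I,J)$ with either $E(I'\setminus\{i\},J)$ or $E(I',J\setminus\{j\})$ is $E(I',J)$. Counting dimensions with step 1) gives
$$E(I,J)\cap E(I'\setminus\{i\},J)=E(I\setminus\{i\},J),$$
$$E(I,J)\cap E(I',J\setminus\{j\})=E(I,J\setminus\{j\}).$$
Since $E(I,J)$ is one of the spaces intersected in $K(I',J)$, it follows that $K(I',J)=K(I,J)$. The same holds when $J$ is enlarged.

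Exchanging one index at a time shows that $K(I,J)$ is the same for all $I,J$ of sizes $a,b$. Its reduced echelon basis is therefore defined over two subfields generated by disjoint sets of indeterminates, and hence over $\mathbb C$. So $K(I,J)=K\otimes\mathbb F$ for a subspace $K\subset H$.

3) *This subspace is $H$.* The space $E(I,J)/K(I,J)$ embeds in
$$\bigoplus_{i\in I}\frac{E(I,J)}{E(I\setminus\{i\},J)}\ \oplus\ \bigoplus_{j\in J}\frac{E(I,J)}{E(I,J\setminus\{j\})},$$
whose summands have dimensions $\mu_1$ and $\mu_2$. The vector $u(\xi_i,\eta_j)$ has nonzero components only in the summands indexed by $i$ and $j$. A $t\times t$ array of these vectors therefore has rank at most $t(\mu_1+\mu_2)$ modulo $K$. Specialization cannot increase rank, so the hypothesis gives
$$\delta\operatorname{codim}K\le t(\mu_1+\mu_2).$$
On the other hand, $E(I,J)$ maps onto each of the two direct sums separately. Hence
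$$\operatorname{codim}K\ge\max\{a\mu_1,b\mu_2\}\ge\tfrac12\min\{a,b\}(\mu_1+\mu_2).$$
Since $\min\{a,b\}>2t/\delta$, we obtain $\mu_1+\mu_2=0$ and $K=H$. Thus $E(I,J)=H\otimes\mathbb F$. Any specialization at which a full-rank minor is nonzero proves (b).

For (a), let $E(J)$ be the span of all $u_i(\eta_j)$ with $j\in J$, and let $h(|J|)$ be its dimension. The increments of $h$ are nonincreasing integers in $[0,v]$. So there is a $b$ with $\tau<b\le\tau+v+1$ and
$$h(b+1)-h(b)=h(b)-h(b-1)=:\mu .$$
The first identity of step 2) holds here by the same dimension count. It shows that $\bigcap_{j\in J}E(J\setminus\{j\})=K\otimes\mathbb F$ for a fixed $K\subset H$ and all $J$ with $|J|=b$. As in step 3), $b\mu\le\operatorname{codim}K\le\tau\mu$. Hence $\mu=0$ and $K=H$. ∎

*Proof of Lemma 5.* (a) If $\gamma$ has $j+1$ nonzero entries, put $\omega(\gamma)=\omega_j=\binom{a+j}a^{-1}$.

Fix $\alpha\in\mathcal M_{a+b}$. Let $\beta_i=\min\{\alpha_i,X_i\}$, where the $X_i\in\mathbb N_0$ are independent and $\mathbb P(X_i\ge l)=\theta^l$. The polynomial $F(\theta)=\mathbb P(|\beta|>a)$ satisfies $F(0)=0$ and $F(1)=1$.

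Differentiate one coordinate at a time, as in the Margulis–Russo formula. If the coordinates other than $i$ sum to $a-l$, the conditional probability of $|\beta|>a$ is $\theta^{l+1}$ for $0\le l<\alpha_i$, and is constant otherwise. This gives
$$F'(\theta)=\sum_{\gamma\in\mathcal M_b,\ \gamma\le\alpha}\theta^a(1-\theta)^j\sum_{i:\gamma_i>0}(\alpha_i-\gamma_i+1).$$
Integrating over $[0,1]$, we get $\sum_{\gamma\le\alpha}\pi(\alpha,\gamma)=1$, where
$$\pi(\alpha,\gamma)=\frac{a!\,j!}{(a+j+1)!}\sum_{i:\gamma_i>0}(\alpha_i-\gamma_i+1)\le\omega(\gamma).\tag{A.1}$$
The inequality holds because the inner sum is at most $a+j+1$. This proves the covering property. The total weight is
$$\sum_j\binom{d+1}{j+1}\binom{b-1}j\omega_j=\frac{d+1}{bD_a}\sum_{j\ge0}\binom b{j+1}\binom{a+d}{d-j}\le\frac{a+b}b\frac{D_{a+b}}{D_a},\tag{A.2}$$
by Vandermonde's identity.

(b) Put $b=n-a\ge a$ and $\varepsilon=\sqrt D/D_a\le1$. Call $\gamma$ *light* if $\omega(\gamma)\le4\varepsilon$. Choose $\alpha\in\mathcal M_n$ uniformly, and then choose $\gamma$ with probability $\pi(\alpha,\gamma)$. We first show that $\gamma$ is light with probability at least $3/8$.

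An entry of a uniform element of $\mathcal M_a$ has mean $a/(d+1)$. So (A.1) gives $\sum_\alpha\pi(\alpha,\gamma)=\binom{a+d+1}a/\binom{a+j+1}a$. The index $j$ of $\gamma$ therefore has distribution
$$\frac1D\binom{b-1}j\binom{a+d+1}{d-j}.$$
This is the distribution of the number of elements, among the first $b-1$ positions, of a uniform $d$-subset of $\{1,\dots,n+d\}$. Let $j'$ count its elements among the last $a-1$ positions. The joint distribution of $(j,j')$ is
$$\frac1D\binom{b-1}j\binom{a-1}{j'}\binom{d+2}{j+j'+2}.$$
Splitting a set into its first $j+1$ and last $j'+1$ elements shows that $\binom{d+2}{j+j'+2}\le\binom{d+1}{j+1}\binom{d+1}{j'+1}$. Using (A.2) for the pairs $(a,b)$ and $(a,a)$, we obtain
$$\mathbb E(\omega_j\omega_{j'})\le\frac1D\cdot\frac{2D}{D_a}\cdot\frac{2D_{2a}}{D_a}\le4\varepsilon^2 .$$
By Markov's inequality, $\min\{\omega_j,\omega_{j'}\}\le4\varepsilon$ with probability at least $3/4$. Since $b\ge a$, the variable $j$ stochastically dominates $j'$. As $\omega_j$ is nonincreasing in $j$, it follows that $\mathbb P(\omega_j\le4\varepsilon)\ge3/8$.

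Now put each element of $\mathcal M_a$ into $A$ with probability $\varepsilon$, and each light $\gamma$ into $B$ with probability $\omega(\gamma)/(4\varepsilon)$, all independently. Then $\mathbb E(|A|+|B|)\le\frac32\sqrt D$.

Let $\chi_\alpha\in[0,1]$ be the sum of $\pi(\alpha,\gamma)$ over light $\gamma$. The different splittings of a fixed $\alpha$ involve independent choices, so
$$\mathbb P(\alpha\in A+B)\ge1-e^{-\chi_\alpha/4}\ge\chi_\alpha/5 .$$
Hence $\mathbb E|A+B|\ge3D/40$. Some outcome therefore satisfies
$$\frac{|A+B|}D-\frac{|A|+|B|}{60\sqrt D}\ge\frac1{20},$$
and it has both required properties.

(c) The number of $\alpha\in\mathcal M_z$ with $\alpha_1=i$ is nonincreasing in $i$, and equals $dD_z/(z+d)$ for $i=0$. Therefore
$$|\mathcal M_z^r|\le\frac{dD_z}{z+d}+\frac{D_z}T\le\frac{2D_z}T\qquad\text{for }z\ge d(T-1).\tag{A.3}$$
In particular, this holds for $z=n$.

Let $z'>z\ge(d+1)(T-1)$ with $z'\equiv z\pmod T$. Apply (a) to the degrees $z-T+1$ and $z'-z+T-1$, and keep each $\gamma$ independently with probability $\omega(\gamma)$. In each kept vector, round $\gamma_1$ down to a multiple of $T$. This multiple is at most $z'-z$. Then lower the other entries until the sum is $z'-z$.

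We obtain a random set $\Gamma(z',z)\subset\mathcal M^0_{z'-z}$. Any fixed $\alpha\in\mathcal M_{z'}$ dominates one of its elements with probability at least $1-1/e>1/2$. Since $D_z\le eD_{z-T+1}$,
$$\mathbb E|\Gamma(z',z)|\le\frac{e\,z'}{z'-z}\,\frac{D_{z'}}{D_z}.\tag{A.4}$$

We use three such sets in succession. Choose $z_0\equiv n\pmod T$ with $(d+1)(T-1)\le z_0\le(d+2)(T-1)$. For $y\equiv n\pmod T$ in $[6dT,a/2]$, put
$$z=y+a-z_0,\qquad\varphi(y)=D_zD_{z_0}/D_y .$$
For large $\nu$, the least such $y$ satisfies
$$\varphi(y)\ge\frac{D_a}{D_{7dT}}\ge\Big(\frac{\nu^{7/8}}{42T}\Big)^d\ge(6\nu T)^{d/2}\ge\sqrt{DT}.$$
The greatest such $y$ is at least $a/4$, and there
$$\varphi(y)\le6^dD_{3dT}\le(108T)^d<\sqrt D .$$
Moreover $\varphi(y)/\varphi(y+T)\le D_{y+T}/D_y\le e$. So we can fix $y$ with $\sqrt{DT}\le\varphi(y)\le e\sqrt{DT}$.

With three independent random sets, define
$$A=\Gamma(z,y)+\mathcal M_{z_0}^r,\qquad B=\Gamma(n,z)+\Gamma(y,z_0).$$
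These have the required degrees and classes. Given $\alpha\in\mathcal M_n^r$, with probability at least $1/8$ we can subtract in turn elements of $\Gamma(n,z)$, $\Gamma(z,y)$ and $\Gamma(y,z_0)$. The remainder lies in $\mathcal M_{z_0}^r$, so $\alpha\in A+B$.

Finally, $2z_0\le y\le a/2\le n/4$ shows that the three ratios $n/(n-z)$, $z/(z-y)$ and $y/(y-z_0)$ are at most $4$. By (A.3) and (A.4), $\mathbb E|A|=O(\varphi(y)/T)$ and $\mathbb E|B|=O(D/\varphi(y))$. Both are $O(\sqrt{D/T})$. ∎

*Proof of Lemma 6.* Choose a multiple $Q$ of $T$ with $\frac12\nu^{1/30}\le Q\le\nu^{1/30}$. Call $x^\beta$ simple if there are an index $i_*$ and a position $l\in\{0,\dots,28\}$ such that
$$\beta_i\bmod Q^{29}\in\{0,Q^l,2Q^l,\dots,(Q-1)Q^l\}\qquad\text{for all }i\ne i_* .$$

(a) Once the degree is fixed, the entries with $i\ne i_*$ determine $\beta$. So the count is at most
$$29(d+1)Q^dD_{\lfloor n/Q^{29}\rfloor}\le(C\nu^{1/15})^d\le\nu^{d/14}\le D^{1/14},$$
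for an absolute constant $C$ and all large $\nu$.

(b) Let $x^\alpha$ be the given monomial, and let $\alpha_{i_*}$ be its largest exponent. The hypothesis gives $z_1,\dots,z_{29}\ge J(d+1)Q^{29}$, and hence $\alpha_{i_*}\ge JQ^{29}$. For $i\ne i_*$, write
$$\alpha_i=\sum_{l=0}^{28}r_{il}Q^l+\alpha_i'Q^{29},\qquad0\le r_{il}<Q .$$
Regard the $J$ desired monomials as bins of capacities $z_1,\dots,z_J$. Put $\prod_{i\ne i_*}x_i^{r_{il}Q^l}$ into bin $l+1$. It fits, since its degree is at most $dQ^{29}$.

Next insert the remaining blocks $x_i^{Q^{29}}$, $i\ne i_*$, one at a time. The total free capacity is always at least $\alpha_{i_*}\ge JQ^{29}$, so some bin has room. Finally fill all bins with $x_{i_*}$.

Each bin now holds a simple monomial. In every bin but the first, the degree and the exponents with $i\ne i_*$ are multiples of $T$. The exponent of $x_{i_*}$ is then a multiple of $T$ as well, so the class is $0$. ∎
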